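# Learning Weights of Preferences Approximately

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of weighting the votes in a profile so that a positional scoring rule decides as many examples as possible. Zhu and Truszczynski proved it NP-hard for every non-trivial rule. We show that its approximability is governed by the *width* $t$ of the rule: the number of scores above the median score or the number below it, whichever is larger. For every rule on $n$ candidates, the ratio $O(\min\{n,t^2\})$ is achievable in polynomial time, while the ratio $t^{1-\varepsilon}$ is NP-hard once $t$ is large enough. When $n^{\Omega(1)}\le t\le\sqrt n$, we determine the optimal ratio, up to a factor $n^{o(1)}$, by an explicit formula in the scores. It is $t$ for $t$-approval, $t^{3/2}$ for the Borda rule truncated to $t$ positions, and $t^2$ for $t$-approval with one extra point for the first position.

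## 1 Introduction

Groups often rank alternatives by awarding points. Members of a jury score their favorite entries, and members of a hiring committee approve a few applicants each. Their opinions need not count equally. An observer who knows the individual votes and some of the group's decisions may want to find weights of the voters that explain those decisions.

Zhu and Truszczynski [15] formalized this task for positional scoring rules. They showed that weights explaining all given pairwise comparisons can be found in polynomial time if they exist, and that maximizing the number of explained comparisons is NP-hard for every non-trivial rule [15, Theorem 8]. Their reduction produces profiles that can realize every order of the candidates. Such instances are easy to approximate within a constant factor, so the reduction does not tell us which rules admit good approximate learning.

Related work considers the converse task, in which the weights are fixed and the scoring rule is learned [12, 6]. Our problem is also a case of finding a maximum feasible subsystem of linear constraints over non-negative variables, which is hard to approximate in general [3, 9]. Those lower bounds do not apply directly, because here every vote must distribute the same prescribed scores.

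Our goal is to replace the NP-hardness theorem by bounds that depend on the rule. Let $t$ be the width of the rule. We first give an $O(\min\{n,t^2\})$-approximation for every rule (Theorem 1) and show that the ratio $t^{1-\varepsilon}$ is NP-hard for every rule of sufficiently large width (Theorem 2). For rules whose width does not decrease with $n$, a constant ratio is therefore possible exactly when the width is bounded, unless P = NP. For Borda, and for every other rule with distinct scores, the optimal ratio is $n^{1-o(1)}$.

The gap between $t$ and $t^2$ reflects real differences among rules. We define an efficiently computable parameter $\Phi$ of the scores and give an $O(\Phi\log^3 n)$-approximation for every rule (Theorem 3). We then show that the ratio $\Phi^{1-\varepsilon}$ is NP-hard whenever $n^{\Omega(1)}\le t\le\sqrt n$ (Theorem 4). Every exponent of $t$ between 1 and 2 occurs. Along the way, we answer negatively the question of fixed-parameter tractability raised in [15] for ranked profiles, unless FPT = W[1].

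Our algorithms use random sampling followed by the removal of conflicts, a method familiar from item pricing [4] and sparse packing programs [5]. Our reductions build on the encoding of independent sets by linear inequalities due to Amaldi and Kann [3].

## 2 Preliminaries

We use the model of [15]. A *vote* is a strict total order of $n$ candidates, and a *profile* $P$ is a set of votes. An *effective positional scoring rule* $F$ gives position $i$ a non-negative integer score $f(n,i)$, non-increasing in $i$ and computable in time polynomial in $n$. We call such an $F$ simply a *rule*.

Shifting all scores by a constant changes no comparison, so we work with
$$\sigma_i=f(n,i)-f(n,\lceil n/2\rceil).$$
Let $t_+$ and $t_-$ be the numbers of positive and negative entries of $\sigma$. The *width* is $t=t(n)=\max\{t_+,t_-\}$. We assume that the scores are not all equal. Then $1\le t\le n/2$ and $\sigma_t>\sigma_{n+1-t}$. For example, plurality and veto have width 1, and Borda has width $\lfloor n/2\rfloor$.

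We write $s_p(c)=\sigma_i$ if the vote $p$ puts $c$ in position $i$. Given weights $w_p\ge0$, the score of $c$ is $s_w(c)=\sum_p w_ps_p(c)$. A *strict example* $(a,b)$, with *winner* $a$ and *loser* $b$, is *decided* by $w$ if $s_w(a)>s_w(b)$. An *equivalence example* is decided if its two candidates have equal scores. The problem we study is the optimization version of WEIGHT-MATCH-MANY-F from [15].

MAX-WEIGHT-MATCH-F: Given a profile $P$ and a set $E$ of examples, find non-negative weights that decide as many examples as possible under $F$.

We denote the optimum by $opt$. An *$R$-approximation* is a polynomial-time algorithm that decides at least $opt/R$ examples. The weights we compute are rational and can be scaled to integers. All our lower bounds use strict examples only.

The *mirror* of an instance reverses all votes and examples and replaces $\sigma$ by the vector $\sigma^*_i=-\sigma_{n+1-i}$. This negates every $s_p(c)$, so any weights decide corresponding examples in the two instances.

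Write $y^+=\max\{y,0\}$. We say that $w$ *supports* $(a,b)$ if
$$\sum_p w_ps_p(a)^+>\sum_p w_ps_p(b)^+.$$
Let $opt^+$ be the largest number of strict examples supported by one weight assignment.

**Proposition 1.** *Suppose that, for an instance and also for its mirror, we can find weights deciding at least $opt^+/R$ strict examples. Then we can decide at least $opt/(2R+1)$ examples.*

*Proof.* Since $y=y^+-(-y)^+$, a strict example decided by $w$ is supported by $w$ in the instance or in its mirror. The zero weights decide all equivalence examples. Take the best of the three assignments. □

For a strict example $e=(a,b)$, let
$$\rho_e=\min\{s_p(b)^+/s_p(a): p\in P,\ s_p(a)>0\},$$
and let $p_e$ be a vote attaining the minimum. If the set is empty or $\rho_e\ge1$, then $e$ is never supported. When working with $opt^+$, we discard such examples.

Next, we define the parameter $\Phi$. For $z>0$, let
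$$M(z)=\sum_{l=1}^{t_+}\min\{\sigma_l,z\}.$$
A triple $(i,j,x)$ of positive integers with $i<j$ and $j+x-1\le t_+$ is *admissible* if
$$\delta:=\sigma_i-\sigma_j>0\qquad\text{and}\qquad x(\sigma_j-\sigma_{j+x-1})\le\delta .$$
Thus it describes $x$ nearly tied positive scores and one higher score. Its *value* is
$$\frac{x}{\delta}\,M(\min\{\sigma_j,\delta\}).$$
Let $\Lambda(\sigma)$ be the largest value of an admissible triple, or 0 if there is none. We set
$$\Phi=\max\{(t_++1)(t_-+1),\ \Lambda(\sigma),\ \Lambda(\sigma^*)\}.$$
The value of a triple is at most $xt_+$, so $t<\Phi\le(t+1)^2$. Here are some examples, with $2\le t<n/2$ and $m\ge1$.

| Rule | Non-zero entries of $\sigma$ | $\Phi$ |
|---|---|---|
| $t$-approval | $1,\dots,1$ | $t+1$ |
| truncated Borda | $t,t-1,\dots,1$ | $\Theta(t^{3/2})$ |
| $t$-approval with bonus $m$ | $1+m,1,\dots,1$ | $\max\{t+1,\ t(t-1)/m\}$ |
| $t$ approvals and $t$ vetoes | $1,\dots,1,-1,\dots,-1$ | $(t+1)^2$ |

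For truncated Borda, admissibility forces $x(x-1)<t$, and the triple $i=1$, $j=\lfloor t/2\rfloor+1$, $x=\lfloor\sqrt{j-1}\rfloor$ has value at least $xt/2$. In the third row, the best triple is $(1,2,t-1)$. The other two rules have no admissible triples.

Throughout, $L=1+\lceil\log_2n\rceil$, so $\sum_{k\le n}1/k\le L$. We write $\alpha(G)$ for the independence number of a graph $G$ and $u\sim v$ for adjacency.

We describe our algorithms using random choices. Each bound on an expectation is a sum of terms involving at most four choices, and all sampling probabilities are inverse-polynomial powers of $1/2$. Enumerating a four-wise independent sample space of polynomial size [1] therefore makes the algorithms deterministic.

## 3 Learning Weights for Rules of a Given Width

### 3.1 The approximation algorithm

A vote that helps the winner of an example may also give points to its loser. This limits the sets of examples with a common loser that can be supported together.

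**Proposition 2.** *If $w$ supports all examples in a set $A$ with a common loser $b$, then $\sum_{e\in A}\rho_e\le t$.*

*Proof.* Let $S=\sum_pw_ps_p(b)^+$. If $S=0$, then $\rho_e=0$ for every $e\in A$. Otherwise, for $e=(a,b)\in A$,
$$\rho_eS\le\rho_e\sum_pw_ps_p(a)^+\le\sum_{p:\,s_p(a)>0}w_ps_p(b)^+.$$
The winners are distinct, and each vote gives a positive score to at most $t$ of them. Summing over $A$ gives $S\sum_e\rho_e\le tS$. □

This suggests the following algorithm, which we call *Label*. Let $q$ be the power of $1/2$ with $1/(24t)<q\le1/(12t)$.

1. For each candidate $b$, sort the examples with loser $b$ by non-decreasing $\rho_e$, and take the longest prefix with $\sum\rho_e\le t$. Split it into the examples with $\rho_e\le1/2$ and those with $\rho_e>1/2$. Let $J_b$ be the larger part.
2. Label each candidate *high* with probability $q$, label it *low* with probability $q$, and otherwise leave it unlabeled. An example $(a,b)\in J_b$ is *marked* if $a$ is high and $b$ is low.
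3. *Keep* a marked example $e=(a,b)$ if (i) $p_e$ gives score 0 to every labeled candidate other than $a$ and $b$, and (ii) the values $\rho_{e'}$ of the other marked examples in $J_b$ sum to less than $1/2$.
4. Starting from zero weights, add $1/s_{p_e}(a)$ to the weight of $p_e$ for each kept example $e=(a,b)$.

**Theorem 1.** *For every rule $F$, MAX-WEIGHT-MATCH-F has an $O(t^2)$-approximation, with an absolute hidden constant, and an $n$-approximation.*

*Proof.* Let $e=(a,b)$ be kept. By (i), the weight added for a kept example $e'$ affects $s_w(a)$ only if $e'$ has winner $a$, and then it contributes 1. Hence $s_w(a)\ge1$.

Likewise, this weight affects $s_w(b)$ only if $e'\in J_b$, and then it contributes at most $\rho_{e'}$. If the values in $J_b$ are at most $1/2$, then (ii) gives $s_w(b)<1$. Otherwise, (ii) implies that $e$ is the only marked example in $J_b$, and $s_w(b)\le\rho_e<1$. Thus every kept example is decided.

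An example in $J_b$ is marked with probability $q^2$. Given that it is marked, (i) fails with probability at most $2t\cdot2q$. By Markov's inequality, (ii) fails with probability at most $2tq$. So the example is kept with probability at least $q^2/2$. By Proposition 2, $\sum_b|J_b|\ge opt^+/2$. The first claim now follows from Proposition 1.

For the second claim, note that the vectors $(s_p(c))_c$, taken modulo constant vectors, lie in a space of dimension $n-1$. By Carathéodory's theorem for cones, some optimal assignment has at most $n-1$ non-zero weights. Each strict example it decides is decided by one of these votes alone. Hence it suffices to try every single vote and the zero weights.¹ □

¹ Caragiannis et al. [6] prove an analogous guarantee for learning the scoring vector.

### 3.2 The hardness of approximation

We first show that every rule of width $t$ can express the independent set problem in graphs of degree less than $t$.

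**Proposition 3.** *Let $G$ have $N\le n/6$ vertices and maximum degree less than $t(n)$. One can construct in polynomial time an instance with $n$ candidates and $opt=\alpha(G)$.*

*Proof.* Let $\tau=\min\{t,N\}$ and $\Delta=\sigma_\tau-\sigma_{n+1-\tau}>0$. There are at least $4N$ positions strictly between $\tau$ and $n+1-\tau$. Form $2N$ disjoint pairs of consecutive positions among them. The score differences within these pairs sum to at most $\Delta$, so the $N$ smallest differences sum to at most $\Delta/2$. Call the corresponding pairs *cheap*.

For each vertex $v$, introduce candidates $a_v,b_v$, the example $e_v=(a_v,b_v)$, and a vote $p_v$ defined as follows.

- It puts $a_v$ in position $\tau$ and $b_v$ in position $n+1-\tau$.
- For each $u\sim v$, it uses a different $i<\tau$, and puts $b_u$ in position $i$ and $a_u$ in position $n+1-i$.
- For each remaining $u$, it puts $b_u,a_u$, in this order, in a cheap pair of their own.

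The other $n-2N$ candidates fill the unused positions. We write $w_v$ for the weight of $p_v$.

Only $p_v$ scores $a_v$ above $b_v$, and it does so by $\Delta$. Each $p_u$ with $u\sim v$ scores $b_v$ above $a_v$ by at least $\Delta$. Hence, if $e_v$ is decided, then $w_v>w_u$ for all $u\sim v$. The decided examples therefore correspond to an independent set.

Conversely, let $I$ be independent. Define an $I\times I$ matrix $C$ by $C_{vv}=0$ and $C_{uv}=(s_{p_v}(b_u)-s_{p_v}(a_u))/\Delta$ for $u\ne v$. It is non-negative, and its column sums are at most $1/2$. Thus $w=\sum_{k\ge0}C^k\mathbf 1$ converges, is non-negative, and satisfies $w-Cw=\mathbf 1$. With weight 0 outside $I$, we get $s_w(a_v)-s_w(b_v)=\Delta$ for every $v\in I$. □

We need hard graphs for every possible growth of $t(n)$. We obtain them from the following known results.

- **(A)** [16] For every $\eta>0$, it is NP-hard to distinguish $N$-vertex graphs with $\alpha\ge N^{1-\eta}$ from those with $\alpha\le N^\eta$.
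- **(B)** [13] For every $\eta>0$ and every sufficiently large $D$, it is NP-hard to distinguish $\alpha\ge D^{-\eta}N$ from $\alpha\le D^{\eta-1}N$ in $N$-vertex graphs of maximum degree at most $D$. (The result is stated there as a gap of $D^{1-o(1)}$. This form follows because $N/(D+1)\le\alpha\le N$.)
- **(C)** [2, 10] For every $\mu>0$, there are $K$ and polynomial-time constructible $K$-regular multigraphs of every order with the following property. The fraction of $\ell$-vertex walks that stay in a vertex set of density $a$ is at most $(a+2\mu)^\ell$ and, if $a>6\mu$, at least $(a-2\mu)^\ell$.
- **(D)** [14] For every $0<\theta<1$, one can construct in polynomial time $Q$-vertex graphs of maximum degree $Q^{1-\theta+o(1)}$ in which any two disjoint sets of $Q^\theta$ vertices are joined by an edge.

Below, $\chi$ is an instance of SAT, and $\varepsilon$ and $\eta$ are small positive constants.

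**Proposition 4.** *For every $\eta$ there is $c$ with the following property. Given $\chi$, $n\ge|\chi|^c$ and $1\le X\le n$, one can construct in time polynomial in $n$ a graph $H_X$ with at most $X$ vertices such that $\alpha(H_X)\ge X/n^{2\eta}$ if $\chi$ is satisfiable, and $\alpha(H_X)\le n^\eta$ otherwise.*

*Proof.* For large $c$, the graph given by (A) has at most $n^\eta$ vertices. Let $H_X$ be its largest lexicographic power with at most $X$ vertices, the zeroth power being a single vertex. Then $H_X$ has at least $X/n^\eta$ vertices, and $\alpha$ is multiplicative under the lexicographic product. □

The next proposition combines the graph products of [2] with the sparsification method of [13]. A randomized counterpart appears in [7].

**Proposition 5.** *For every $\varepsilon$ there are $c$ and $d_0$ with the following property. Given $\chi$ and $d\ge d_0$, one can construct in time polynomial in $|\chi|$ and $d$ a number $Y$ and a graph $G$, with at most $(|\chi|d)^c$ vertices and maximum degree less than $d$, such that $\alpha(G)\ge Y$ if $\chi$ is satisfiable, and $\alpha(G)<Y/d^{1-\varepsilon}$ otherwise.*

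*Proof.* Let $\eta=\varepsilon/4$, let $D$ be a large constant, and let $H$ be the $N$-vertex graph from (B). Take the multigraph from (C) on the same vertices, with $\mu=1/D$. By repeating its edges, we may assume that $K$ is a multiple of $2D$. Let $\ell=\lfloor\log_{4D}d\rfloor$, which is large when $d_0$ is large. There are $W=NK^{\ell-1}$ walks on $\ell$ vertices.

The vertices of a graph $G'$ are the walks whose vertex sets are independent in $H$. Two walks are adjacent if their union is not independent in $H$. By (C), $\alpha(G')\ge Y:=(D^{-\eta}/2)^\ell W$ if $\chi$ is satisfiable, and $\alpha(G')\le(2D^{\eta-1})^\ell W$ otherwise.

The graph $G'$ is a union of complete bipartite graphs, one for each edge $uv$ of $H$, joining the walks through $u$ to the walks through $v$. Each has at most $2\ell K^{\ell-1}\le Q:=(2K)^\ell$ vertices. Inject its vertices into the graph from (D), with the constant $\theta$ defined by $Q^\theta=(K/D)^\ell$, and retain only the edges that map to edges. Let $G$ be the resulting spanning subgraph of $G'$. Its degrees are at most $\ell D(2D)^\ell Q^{o(1)}<(4D)^\ell\le d$.

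An independent set of $G$ has fewer than $(K/D)^\ell$ vertices on one side of each bipartite graph. Deleting these vertices leaves an independent set of $G'$. Hence
$$\alpha(G')\le\alpha(G)\le\alpha(G')+ND(K/D)^\ell\le\alpha(G')+(2D^{\eta-1})^\ell W.$$
The ratio between the two cases is at least
$$\tfrac12\,(D^{1-2\eta}/4)^\ell\ge\tfrac12\,(4D)^{(1-3\eta)\ell}\ge\tfrac12\,\bigl(d/(4D)\bigr)^{1-3\eta}>d^{1-\varepsilon}.\qquad\square$$

**Theorem 2.** *For every $\varepsilon$ there is $t_0$ with the following property. If a rule $F$ has $t(n)\ge t_0$ for all large $n$, then MAX-WEIGHT-MATCH-F has no $t^{1-\varepsilon}$-approximation unless P = NP.*

*Proof.* Take $c$ and $t_0=d_0$ from Proposition 5, and let $\eta=\varepsilon/(12c)$. Given $\chi$, let $n$ be a sufficiently large fixed power of $|\chi|$, and compute $t=t(n)$.

If $t\le n^{1/(3c)}$, use the graph from Proposition 5 with $d=t$. It has at most $|\chi|^cn^{1/3}\le n/6$ vertices.

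Otherwise, use the graph $H_{t/3}$ from Proposition 4. It has at most $t/3\le n/6$ vertices, and its gap is at least $t/(3n^{3\eta})\ge t^{1-3\varepsilon/4}/3>t^{1-\varepsilon}$.

In both cases Proposition 3 applies, so a $t^{1-\varepsilon}$-approximation decides whether $\chi$ is satisfiable. □

Theorems 1 and 2 give the following dichotomy.

**Corollary 1.** *Assume P ≠ NP, and let the width of $F$ be non-decreasing in $n$. Then MAX-WEIGHT-MATCH-F has a constant-factor approximation if and only if the width of $F$ is bounded.*

The same encoding settles a question from [15, Section 3.2] about RANK-MATCH-MANY. There, preferences are total preorders, and we assign ranks to them. A strict example $(a,b)$ is decided if some preference strictly favors $a$ and no preference of equal or smaller rank strictly favors $b$. The problem is to determine whether at least $k$ examples can be decided.

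**Corollary 2.** *RANK-MATCH-MANY is W[1]-hard with parameter $k$. So is WEIGHT-MATCH-MANY-F, if $t(n)\ge n^\gamma$ for some $\gamma>0$ and all large $n$.*

*Proof.* The independent set problem is W[1]-hard [8], so the second claim follows from Proposition 3. For the first, let the preference $p_v$ have two indifference classes, the upper one being $\{a_v\}\cup\{b_u:u\sim v\}$. Then $(a_v,b_v)$ is decided exactly when $p_v$ has a smaller rank than every $p_u$ with $u\sim v$. Thus the sets of examples that can be decided together are exactly those indexed by independent sets. □

## 4 Learning Weights with the Optimal Ratio

### 4.1 The approximation algorithm

The algorithm *Label* uses each vote for a single example. To reach the ratio $\Phi$, we let one vote serve several examples. Call an example $e$ *free* if $\rho_e=0$, and *bound* if $0<\rho_e<1$. Free examples need only a simple variant of *Label*.

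**Proposition 6.** *One can find in polynomial time weights that decide an $\Omega(1/\Phi)$ fraction of the free examples.*

*Proof.* Let $q_1$ and $q_2$ be the largest powers of $1/2$ not exceeding $1/(4(t_-+1))$ and $1/(4(t_++1))$, respectively. Label each candidate high with probability $q_1$ and low with probability $q_2$. Keep a free example $e=(a,b)$ if $a$ is high, $b$ is low, and $p_e$ gives neither a negative score to a high candidate nor a positive score to a low one. This happens with probability at least
$$q_1q_2(1-t_-q_1-t_+q_2)\ge q_1q_2/2=\Omega(1/\Phi).$$
Give weight 1 to the votes $p_e$ of the kept examples, and weight 0 to all other votes. Every kept example $(a,b)$ then has $s_w(a)>0\ge s_w(b)$. □

If $(a,b)$ is bound, then some vote gives $a$ a positive score, and every such vote also gives $b$ a positive score. In particular, *each candidate is the winner of at most $t_+$ bound examples*.

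A *block* is a tuple $(p,b,\delta,B)$, where $p$ is a vote with $\beta:=s_p(b)>0$, $\delta>0$, and $B$ is a non-empty set of bound examples $(a,b)$ with $s_p(a)\ge\beta+\delta$. For a block we write $z=\min\{\beta,\delta\}$. Let $R=128\Phi L$. For a positive integer $h$, the block is *$h$-good* if
$$|B|\le2h\qquad\text{and}\qquad hM(z)\le R\,\delta\,|B|.$$

The next result is the key step. A vote that favors a set of examples on average either favors many of them by a large margin, or contains many nearly tied scores. The parameter $\Phi$ limits the second possibility.

**Proposition 7.** *Let $A$ be a set of $m$ bound examples with a common loser $b$, all supported by the same weights, where $h/2\le m\le2h$. Then there is an $h$-good block $(p,b,\delta,B)$ in which $B\subseteq A$ and $\delta$ is a difference of two scores.*

*Proof.* Summing the support inequalities over $A$, we find a vote $p$ for which the $m$ numbers $s_p(a)^+-s_p(b)^+$, for $(a,b)\in A$, have a positive sum. Some winner has a positive score in $p$, so $\beta=s_p(b)>0$.

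Order these numbers as $u_1\ge\dots\ge u_m$, and choose $g$ maximizing $gu_g$. Let $\delta=u_g>0$, and let $B$ consist of the first $g$ examples. Since $u_k\le g\delta/k$, the positive $u_k$ sum to at most $g\delta L$. Hence $\sum_k|u_k|\le2g\delta L$. Put
$$y=\frac{m}{gL},\qquad\omega=\frac{4\delta}{y}.$$
Then $|u_k|\le\omega$ for at least $m/2$ indices $k$. We claim that
$$yM(z)/\delta\le64\Phi.\tag{1}$$

If $\omega\ge z/2$, then $yM(z)/\delta=4M(z)/\omega\le8M(z)/z\le8t_+$, and (1) holds.

Suppose $\omega<z/2$. The positions with scores in $[\beta-\omega,\beta+\omega]$ are consecutive, their scores are positive, and there are at least $m/2$ of them. Let $j$ be the first of them, so that $\beta\le\sigma_j\le\beta+\omega$. Let $i$ be a position with $\sigma_i=\beta+\delta$. Then $\delta'=\sigma_i-\sigma_j$ lies in $[\delta/2,\delta]$.

Set $x=\max\{1,\lfloor y/16\rfloor\}$, so that $x\ge y/32$. As $y\le m$, the positions $j,\dots,j+x-1$ all have scores in the interval above. The quantity $x(\sigma_j-\sigma_{j+x-1})$ is 0 if $x=1$, and is otherwise at most $(y/16)\cdot2\omega=\delta/2\le\delta'$. So $(i,j,x)$ is admissible, and
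$$\Phi\ge\frac{x}{\delta'}M(\min\{\sigma_j,\delta'\})\ge\frac{y}{32\delta}M(z/2)\ge\frac{yM(z)}{64\delta}.$$
This proves (1).

Finally, $|B|=g\le2h$, and $hM(z)\le2mM(z)=2gL\,yM(z)\le R\delta g$. □

We call the following algorithm *Blocks*. It is run for every power of two $h\le n$. Let $\pi$ be the power of $1/2$ with $1/(288R)<\pi\le1/(144R)$.

1. Start with no blocks. As long as possible, add an $h$-good block such that $\delta$ is a difference of two scores, none of its examples is covered by an earlier block, and fewer than $h$ covered examples have its loser.
2. Assign to each block the power of two $\lambda$ with $M(z)/z\le\lambda<2M(z)/z$. Retain only the blocks with the value of $\lambda$ that covers the most examples. Let $C$ be the set of examples they cover.
3. Make each candidate *active* with probability $1/(4\lambda)$, and *choose* each retained block with probability $\psi=4\lambda\pi$. A block is *selected* if it is chosen and its loser is active.
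4. *Use* a selected block if its vote has no active candidate other than its loser in the first $\lambda$ positions. Starting from zero weights, add $1/\delta$ to the weight of the vote of each used block.

Step 1 takes polynomial time: try all $p$, $b$ and $\delta$, and take as many eligible examples as possible, up to $2h$. Since $1\le M(z)/z\le t_+$, there are at most $L$ values of $\lambda$, and
$$\psi\le8\pi M(z)/z\le8\pi t_+<1.\tag{2}$$

**Theorem 3.** *For every rule $F$, MAX-WEIGHT-MATCH-F has an $O(\Phi\log^3n)$-approximation, with an absolute hidden constant.*

*Proof.* Let $E^*$ be a largest set of bound examples supported by one weight assignment. By Propositions 1 and 6, it suffices to decide $\Omega(|E^*|/(\Phi L^3))$ examples.

For some $h$, the losers having at least $h$ and fewer than $2h$ examples in $E^*$ account for at least $|E^*|/L$ examples. After step 1, each such loser has at least $h/2$ covered examples. Otherwise, Proposition 7 applied to its uncovered examples in $E^*$ would supply another block. Hence
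$$|C|\ge|E^*|/(4L^2).$$
Every candidate is the loser of fewer than $3h$ examples in $C$. We will show that the expected number of decided examples is at least $\pi|C|/2$, which proves the theorem.

Let $(p,b,\delta,B)$ be a retained block, and let $e=(a',b')\in C\setminus B$. The *damage* the block does to $e$ is the sum of those of the following terms that apply:

- $1$, if $s_p(a')<0$;
- $z/\delta$, if $b'=b$;
- $\sigma_l^+/\delta$, if $b'\ne b$ and $p$ puts $b'$ in a position $l>\lambda$.

Suppose that $e$ belongs to a used block and that the other selected blocks do total damage less than 1 to $e$. Its own block contributes at least 1 to $s_w(a')-s_w(b')$. Consider any other used block. Its vote gives $a'$ a non-negative score. If its loser is $b'$, then $z/\delta<1$, so $z=\beta$. If not, then $b'$ is in a position $l>\lambda$, because $b'$ is active. In both cases, the block lowers $s_w(a')-s_w(b')$ by at most its damage. Thus $e$ is decided.

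It follows that the number of decided examples is at least $Z_1-Z_2-Z_3$. Here $Z_1$ counts the examples in selected blocks, $Z_2$ counts those in selected but unused blocks, and $Z_3$ is the total damage done by selected blocks to examples in other selected blocks. Each block is selected with probability $\pi$, so $\mathbb E Z_1=\pi|C|$. A union bound over the first $\lambda$ positions gives $\mathbb E Z_2\le\pi|C|/4$.

To bound $\mathbb EZ_3$, fix a block $(p,b,\delta,B)$. Its total damage to examples with loser $b$ is at most $t_-+3hz/\delta$, as their winners are distinct. It is selected together with any given other block with loser $b$ with probability $\pi\psi$.

For $l>\lambda$ we have $\sigma_l<z$, since otherwise $M(z)\ge lz>\lambda z\ge M(z)$. So $\sum_{l>\lambda}\sigma_l^+\le M(z)$. Each candidate is the winner of at most $t_+$ bound examples, so the total damage to examples with other losers is at most $t_+t_-+3hM(z)/\delta$. The block is selected together with any given block with another loser with probability $\pi^2$.

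By (2) and the definition of an $h$-good block, the contribution of this block to $\mathbb EZ_3$ is at most
$$\pi^2\bigl(9t_+t_-+27hM(z)/\delta\bigr)\le36\pi^2R|B|\le\pi|B|/4.$$
Summing over the blocks gives $\mathbb EZ_3\le\pi|C|/4$, as required. □

### 4.2 The hardness of approximation

To match Theorem 3, we encode two independent set problems at once. One governs conflicts among examples with the same loser, and the other governs conflicts among losers. We use a known weighted form of the Caro–Wei inequality (see [11]): for non-negative numbers $y_v$ on the vertices of a graph $G$,
$$\sum_{v:\,y_v>0}\frac{y_v}{y_v+\sum_{u\sim v}y_u}\le\alpha(G).\tag{3}$$
To see this, give each vertex $v$ an independent exponential clock of rate $y_v$. The vertices that ring before all their neighbors form an independent set, and its expected size is the left-hand side.

Let $G_1$ and $G_2$ be graphs with vertex sets $V$ and $U$, and let $\beta\ge0$ and $0<z\le\delta$. A *product instance* has *named* candidates $b_v$ and $a_{vu}$, examples $(a_{vu},b_v)$, and votes $p_{vu}$, for $v\in V$ and $u\in U$. It may have further candidates. The vote $p_{vu}$ gives

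- $\beta$ to $b_v$ and $\beta+\delta$ to $a_{vu}$;
- at most $\beta-z$ to each $a_{vu'}$ with $u'\sim u$;
- a score in $[\beta-\delta/|U|,\beta]$ to each remaining $a_{vu'}$;
- at least $z$ to each $b_{v'}$ with $v'\sim v$;
- $0$ to every other named candidate.

**Proposition 8.** *In a product instance,*
$$\alpha(G_1)\alpha(G_2)\le opt\le3(\delta/z)\,\alpha(G_1)\alpha(G_2).$$

*Proof.* Let $I_1$ and $I_2$ be independent in $G_1$ and $G_2$. Give weight 1 to the votes indexed by $I_1\times I_2$, and weight 0 to the others. Each example indexed by $I_1\times I_2$ then has score difference at least $\delta-(|I_2|-1)\delta/|U|>0$. This proves the lower bound.

For the upper bound, fix weights $w_{vu}$. Put $r=\delta/z\ge1$ and $W_v=\sum_uw_{vu}$, and let $k_v$ be the number of decided examples with loser $b_v$. If $(a_{vu},b_v)$ is decided, then
$$r\,w_{vu}>\sum_{u'\sim u}w_{vu'}+\sum_{v'\sim v}W_{v'}.\tag{4}$$
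Apply (3) to $G_2$ with the numbers $w_{vu}$, for a fixed $v$. By (4), each decided example contributes at least $1/(1+r)$. Hence $k_v\le2r\alpha(G_2)$.

If $k_v\ge1$, summing (4) over the decided examples with loser $b_v$ gives $rW_v>k_v\sum_{v'\sim v}W_{v'}$. Therefore
$$\frac{W_v}{W_v+\sum_{v'\sim v}W_{v'}}\ge\frac{k_v}{k_v+r}\ge\frac{k_v}{3r\alpha(G_2)}.$$
Applying (3) to $G_1$ yields $\sum_vk_v\le3r\alpha(G_1)\alpha(G_2)$. □

**Theorem 4.** *Let $\gamma,\varepsilon>0$, and let $F$ be a rule with $n^\gamma\le t(n)\le\sqrt n$ for all large $n$. Then MAX-WEIGHT-MATCH-F has no $\Phi^{1-\varepsilon}$-approximation unless P = NP.*

*Proof.* Let $\eta=\gamma\varepsilon/7$. Given $\chi$, let $n$ be a sufficiently large fixed power of $|\chi|$. We will choose positive integers $l\le t$ and $x\le t+1$, and parameters $\beta,\delta,z$, such that
$$lxz/\delta\ge\Phi/L.\tag{5}$$
We then build a product instance on the graphs $G_1=H_{\max\{1,l/4\}}$ and $G_2=H_{\max\{1,x/2\}}$ from Proposition 4.

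There are at most $2|V||U|\le t(t+1)/4\le n/2$ named candidates, and at least $n-2\sqrt n\ge n/2$ positions with score 0. So every named candidate not explicitly placed below can be given score 0. The unnamed candidates fill the remaining positions. Since an instance can be mirrored, it suffices to consider two cases.

*Case 1: $\Phi=\Lambda(\sigma)$.* Let $(i,j,x)$ be an admissible triple of value $\Phi$. Set $\beta=\sigma_j$ and $\delta=\sigma_i-\sigma_j$. Choose $l\le t_+$ maximizing $l\min\{\sigma_l,\beta,\delta\}$, and set $z=\min\{\sigma_l,\beta,\delta\}$. Then
$$M(\min\{\beta,\delta\})\le\sum_{k\le t_+}lz/k\le lzL,$$
which gives (5).

The vote $p_{vu}$ puts $a_{vu}$ in position $i$ and $b_v$ in position $j$. It puts the candidates $b_{v'}$ with $v'\sim v$ in odd positions at most $l$, other than $i$ and $j$. If any such candidates exist, then $l\ge4$, and there are at least $l/2-2\ge l/4-1\ge|V|-1$ such positions. Their scores are at least $z$.

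The vote puts the candidates $a_{vu'}$ with $u'\ne u$ and $u'\not\sim u$ in even positions among $j+1,\dots,j+x-1$. There are at least $\lfloor(x-1)/2\rfloor\ge|U|-1$ such positions. By admissibility, their scores lie in $[\beta-\delta/x,\beta]\subseteq[\beta-\delta/|U|,\beta]$. The candidates $a_{vu'}$ with $u'\sim u$ get score $0\le\beta-z$.

*Case 2: $\Phi=(t_++1)(t_-+1)$, and some non-zero entry of $\sigma$ of least absolute value is positive.* Set $l=t_+$, $x=t_-+1$, $\beta=0$ and $\delta=z=\sigma_{t_+}$. Then $lx\ge\Phi/2$, which gives (5).

The vote $p_{vu}$ puts $a_{vu}$ in position $t_+$, and the candidates $b_{v'}$ with $v'\sim v$ in earlier positions. It puts the candidates $a_{vu'}$ with $u'\sim u$ in positions with negative scores, all of which are at most $-z$. There is room because $|V|\le t_+$ and $|U|\le t_-+1$.

In both cases we obtain a product instance. By Propositions 4 and 8, $opt\ge lx/(8n^{4\eta})$ if $\chi$ is satisfiable, and $opt\le3n^{2\eta}\delta/z$ otherwise. By (5), the ratio of these bounds is at least $\Phi/(24Ln^{6\eta})$. Since $\Phi^\varepsilon\ge n^{7\eta}$, this exceeds $\Phi^{1-\varepsilon}$ for large $n$. □

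Theorems 3 and 4 show that the entries of the table in Section 2 are the optimal ratios in this range of widths, up to a factor $n^{o(1)}$. As the bonus $m$ varies from 1 to $t$, the third row gives every exponent between 2 and 1.

The exponent 2 in Theorem 1 is also optimal for constant widths. Consider the rule with $t$ approvals and $t$ vetoes, for a large fixed $t$. Use the placement of Case 2, with $n$ large enough and with both $G_1$ and $G_2$ equal to the graph from Proposition 5 for $d=t$. There is room because its degrees are less than $t$. Proposition 8 then shows that the ratio $t^{2-2\varepsilon}/3$ is NP-hard.

## 5 Conclusions

We strengthened the NP-hardness of learning weights for positional scoring rules to upper and lower bounds on the approximation ratio. For every rule of large enough width $t$, the optimal ratio lies between $t^{1-\varepsilon}$ and $O(\min\{n,t^2\})$. It is $n^{1-o(1)}$ when $t=n^{1-o(1)}$, and it is $\Phi^{1\pm o(1)}$ when $n^{\Omega(1)}\le t\le\sqrt n$. The ratio is sensitive to the scores: one extra point for the first position squares it for $t$-approval.

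We have not determined the exact exponent of $t$ for every rule in two ranges. When $t$ lies between $\sqrt n$ and $n^{1-\Omega(1)}$, the product instance may need more candidates than are available. When $t=n^{o(1)}$, the losses in Theorem 3 and Proposition 4 may exceed $t$. Closing these gaps remains open, as does extending the bounds to votes with ties.
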